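# Optimal contraction and variable selection for quasi-posteriors in linear regression with instrumental variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse linear models with endogenous regressors are commonly fitted with instrumental variables. Sabnis, Atchadé and Dovonon (2019) proposed a spike-and-slab quasi-posterior in which each model uses only its own instruments. They stated a contraction rate of order $\sqrt{\bar s\,\bar t\log(pq)/n}$, where $\bar s$ and $\bar t$ bound how many of the $p$ regressors and $q$ instruments a model may use. We show that this quasi-posterior in fact concentrates on the empty model. We then keep its prior and its conditional law given the model, and change the model weights. The new quasi-posterior contracts at rate $\sqrt{(t+s_\star\log(ep/s_\star))/n}$ for weakly correlated instruments, and at rate $\sqrt{t\log(eq/t)/n}$ for arbitrary ones. Here $s_\star$ is the unknown sparsity and $t$ is the number of instruments in models of size $O(s_\star)$. The only condition on the regressors is a lower restricted eigenvalue bound. We also prove exact model selection and an oracle Gaussian limit. With a fixed block of instruments per regressor, lower bounds show that the contraction rate is minimax. With at least two instruments per regressor, the signal strength that we require for selection is also optimal.

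## 1. Introduction

Least squares estimates a linear regression model consistently only if the regressors are uncorrelated with the error. Omitted variables and measurement error often violate this requirement. The standard remedy is to find instrumental variables (IV), which are correlated with the regressors but not with the error. Given a response $y_i\in\mathbb R$, regressors $x_i\in\mathbb R^p$ and instruments $w_i\in\mathbb R^q$, inference on the coefficient $\theta$ rests on the equations
$$\mathbb E[w_i(y_i-\langle x_i,\theta\rangle)]=0,\qquad i=1,\dots,n,$$
usually through the generalized method of moments (GMM) of Hansen (1982).

We are interested in sparse $\theta$, with $p$ and $q$ possibly much larger than $n$. Gautier and Tsybakov (2012) and Belloni, Hansen and Newey (2022) analyze estimators of Dantzig type for this problem. Zhu (2013) and Gold, Lederer and Tao (2020) study two-stage lasso methods under a sparse first stage. Fan and Liao (2014) introduced focused GMM, in which a candidate model is fitted with only the instruments attached to its regressors.

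A GMM criterion can be combined with a prior to give a quasi-posterior (Chernozhukov and Hong, 2003). Li and Jiang (2016) prove an oracle property for this construction when the dimension grows more slowly than $n$. Atchadé and Bhattacharyya (2019) treat high-dimensional spike-and-slab quasi-posteriors whose criterion is the same in all models. For IV regression with $p>n$, the only contraction statement that we know of is the main theorem of Sabnis, Atchadé and Dovonon (2019), henceforth SAD, on a Bayesian form of focused GMM. Suppose that each regressor has a bounded number of strong instruments. The squared rate of SAD is then $\bar s^2\log(p)/n$, where $\bar s$ is a user-chosen bound on the true sparsity $s_\star$.

We make three contributions.

1. We show that the theorem of SAD is false as stated (Proposition 1), so that the quasi-posterior itself must be changed. Under the stronger hypothesis that their proof uses, we obtain a faster rate for their unmodified quasi-posterior (Proposition 2).
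2. We construct new model weights and prove a finite-sample contraction theorem (Theorem 4). In the setting just described, the squared rate becomes $s_\star\log(ep/s_\star)/n$. No bound on the sparsity, upper eigenvalue condition or first-stage model is needed. The rate improves further when few coefficients are small.
3. We prove matching lower bounds (Theorem 6). With two instruments per regressor, exact selection under restricted eigenvalue conditions requires coefficients of size $\sqrt{(s_\star+\log p)/n}$. In exogenous regression, $\sqrt{\log(p)/n}$ suffices (Wainwright, 2009).

Section 2 describes the method and states the results. Section 3 concerns computation, and Section 4 contains the proofs.

### 1.1. Notation

We write $[p]=\{1,\dots,p\}$ and assume $p\ge3$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The $j$-th column of a matrix $A$ is $A_j$.

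A model is a set $\delta\subseteq[p]$, and $\Delta_k$ is the family of models of size at most $k$. The space $\mathbb R^p_\delta$ consists of the vectors supported in $\delta$, and $\theta_\delta$ is the projection of $\theta$ on it. We identify $\mathbb R^p_\delta$ with $\mathbb R^{|\delta|}$ when convenient.

We set $\ell(k)=k\log(ep/k)$ and $\ell(0)=0$. On $[0,p]$ this function is increasing and satisfies $\ell(k)\ge k$. Also $\binom pk\le e^{\ell(k)}$.

## 2. Model and Method

We use the sampling assumption of SAD.

**H1.** *The vectors $(y_i,x_i,w_i,\epsilon_i)$, $i\le n$, are independent and identically distributed, and $y_i=\langle x_i,\theta_\star\rangle+\epsilon_i$. With $w=(w_1,\dots,w_n)$ and $\epsilon=(\epsilon_1,\dots,\epsilon_n)$, we have almost surely*
$$\mathbb E(\epsilon\mid w)=0,\qquad \mathbb E\big(e^{\langle v,\epsilon\rangle}\mid w\big)\le e^{\sigma_0^2\|v\|^2/2}\quad\text{for all }v\in\mathbb R^n.$$

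The dependence between $x_i$ and $\epsilon_i$ is unrestricted. Let $\delta_\star$ be the support of $\theta_\star$, and assume $s_\star=|\delta_\star|\ge1$. The data are $z=(y,X,W)$. Here $X$ has rows $x_i'$, and $W$ is the instrument matrix with its nonzero columns scaled to unit length.

Each model $\delta$ is assigned a set of instruments $T_\delta\subseteq[q]$, of size $t_\delta$. The corresponding columns of $W$ form the matrix $W_\delta$. The main example is a *block map*: $q=mp$, each regressor has its own block of $m$ instruments, and $T_\delta$ is the union of the blocks of the regressors in $\delta$. Fan and Liao (2014) and the simulations of SAD use $m=2$.

The prior is also that of SAD.

**H2.** *Fix $u>0$ and $\bar s\ge s_\star$, and let $\alpha=p^{-(1+u)}$. Model $\delta$ has prior probability*
$$\omega_\delta\propto\alpha^{|\delta|}(1-\alpha)^{p-|\delta|}\,\mathbf 1\{|\delta|\le\bar s\}.$$
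*Given $\delta$, the coordinates $\theta_j$ are independent, with law $N(0,\rho^{-2})$ for $j\in\delta$ and $N(0,\gamma)$ for $j\notin\delta$.*

For $\lambda>0$, the quasi-posterior $\check\Pi$ of SAD is proportional to this prior times
$$L_{\delta,\theta}(z)=\exp\Big(-\frac1{2\lambda}\|W_\delta'(y-X\theta_\delta)\|^2\Big).$$
Its conditional law $\check\Pi(\cdot\mid\delta,z)$ is Gaussian. Let $X_\delta$ collect the columns of $X$ in $\delta$, and put $G_\delta=W_\delta'X_\delta$ and $H_\delta=G_\delta'G_\delta+\lambda\rho^2I$. The inactive coordinates keep their prior, and
$$\theta_\delta\sim N(\hat\theta_\delta,\lambda H_\delta^{-1}),\qquad \hat\theta_\delta=H_\delta^{-1}G_\delta'W_\delta'y.\tag{1}$$

The restricted eigenvalues $\underline v(\delta)$ and $\bar v(\delta)$ are the infimum and supremum of $\|W_\delta'Xv\|^2/(n\|v\|^2)$ over nonzero $v\in\mathbb R^p_\delta$. Let $\bar t=\max_{\delta\in\Delta_{\bar s}}t_\delta$. SAD consider the event $\mathcal E_0$ on which, for all $\delta\in\Delta_{\bar s}$ and $j\in[p]$,
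$$\max_k|\langle W_k,\epsilon\rangle|\le\sigma_0\sqrt{2\log(pq)},\quad \bar v(\delta_\star)\le\bar\kappa,\quad \underline v(\delta)\ge\underline\kappa,\quad \|W_\delta'X_j\|\le\bar\kappa_1\sqrt n .$$
They take $\rho\ge1$ with $\lambda\rho^2\|\theta_\star\|_\infty\le2\sigma_0\bar\kappa_1\sqrt{2n\bar t\log(pq)}$. Their theorem asserts that, for a large constant $M$ and all large $p$,
$$\mathbb E\,\check\Pi(\|\theta_\delta-\theta_\star\|>Mr_0\mid z)\le\mathbb P(\mathcal E_0^c)+\frac{1+(pq)^{\sigma_0^2\bar t/\lambda}}{p^{M^2(1+s_\star)}}+2e^{-p/2},\tag{2}$$
where
$$r_0^2=\frac{8\sigma_0^2\bar\kappa_1^2}{\underline\kappa^2}\,\frac{(\bar s+s_\star)\,\bar t\log(pq)}{n}.$$
However, a model with no instruments has no moment condition to violate.

**Proposition 1.** *Assume H2 and $T_\emptyset=\emptyset$. Then $\check\Pi(\delta=\emptyset\mid z)\ge1-p^{-u}$ for every $z$.*

*Proof.* See Section 4.1.

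This contradicts (2). Take $p=q=n$ and $T_\delta=\delta$, and let $x_i=w_i$ have independent Rademacher entries. Let the errors be independent $N(0,1)$, and let $\theta_\star$ be the first unit vector. Fix $\bar s$, and set $\rho=1$ and $\lambda=\log(pq)$.

By Hoeffding's inequality, with probability tending to one all off-diagonal entries of $X'X/n$ are $O(\sqrt{\log(n)/n})$. Hence $\mathbb P(\mathcal E_0)\to1$ with $\underline\kappa=1/2$ and $\bar\kappa=\bar\kappa_1=2$. Both $r_0$ and the right side of (2) tend to zero. By Proposition 1, the left side tends to one.

The proof in SAD applies $\underline v(\delta)\ge\underline\kappa$ to $\theta-\theta_\star$, which need not belong to $\mathbb R^p_\delta$. The property that it uses is
$$\|W_\delta'X(\theta-\theta_\star)\|^2\ge n\underline\kappa\|\theta-\theta_\star\|^2\quad\text{for all }\delta\in\Delta_{\bar s},\ \theta\in\mathbb R^p_\delta.\tag{3}$$
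This fails for every block map. When it does hold, the product $\bar s\,\bar t$ in the rate can be replaced by a sum.

**Proposition 2.** *Assume H1–H2, and suppose that $\mathcal E_0$ and (3) hold. Let $\tau>0$ and*
$$K=(1+u)s_\star\log p+\frac{s_\star}2\log\Big(1+\frac{n\bar\kappa}{\lambda\rho^2}\Big).$$
*Then $\check\Pi(\|\theta_\delta-\theta_\star\|>R\mid z)\le4e^{-\tau}$, where*
$$R=\sqrt{\frac{16\sigma_0^2\bar t\log(pq)+8\lambda(K+\tau)}{n\underline\kappa}}+\frac{8\lambda\rho^2\|\theta_\star\|}{n\underline\kappa}.$$

*Proof.* See Section 4.1.

To dispense with (3), we check each model against the instruments of the models that contain it. Given thresholds $h_\delta(\eta)\ge0$ for $\eta\supseteq\delta$, define
$$J_\delta=\inf_{\theta\in\mathbb R^p_\delta}\ \max_{\eta\supseteq\delta}\Big(\frac{\|W_\eta'(y-X\theta)\|}{\sigma_0}-h_\delta(\eta)\Big)_+^2.\tag{4}$$
Our quasi-posterior is
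$$\Pi(\delta,\mathrm d\theta\mid z)\ \propto\ \omega_\delta\,\alpha^{J_\delta}\ \check\Pi(\mathrm d\theta\mid\delta,z).\tag{5}$$
Thus $\alpha^{J_\delta}$ replaces the marginal quasi-likelihood of $\delta$, and nothing else changes. One may take $\bar s=p$. We also allow the flat slab $\rho=0$, reading $H_\delta^{-1}$ in (1) as a pseudo-inverse.

Fix $\tau\ge1$ and write $k=|\eta\setminus\delta|$. We consider three choices of thresholds.

- **(A)** For any fixed map $T$,
$$h_\delta(\eta)^2=2t_\eta+4\|W_\eta\|^2\big(\tau+2\ell(k)\big).$$
- **(B)** For a block map, with $\nu_1=\max_j\|W_{\{j\}}\|^2\le m$,
$$h_\delta(\eta)^2=2t_\eta+4\nu_1\big(\tau|\eta|+\ell(k)\big).$$
- **(C)** For any map $T$, which may depend measurably on the data,
$$h_\delta(\eta)^2=t_\eta\big(2+4\tau+4\log(q/t_\eta)\big),$$
read as zero if $t_\eta=0$.

**Remark 3.** The statistic (4) is an overidentification statistic in the tradition of Anderson and Rubin (1949). Andrews and Lu (2001) select models by penalizing such statistics. Pfister and Peters (2022) select the smallest model accepted by an Anderson–Rubin test, and prove consistency in fixed dimension. Testing a model against a family of larger ones follows Baraud, Huet and Laurent (2003). Weighting models by a fitted criterion follows Leung and Barron (2006) and Rigollet and Tsybakov (2011).

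To state the main result, set
$$a=\lceil1+2/u\rceil,\qquad s'=\min\{(1+a)s_\star,\,p\}.$$
For $u\ge2$ we have $a=2$ and $s'\le3s_\star$. Fix numbers $\kappa>0$, $1\le t\le q$ and $\nu\ge1$. Let $\mathcal E$ be the event that
$$\underline v(\eta)\ge\kappa\quad\text{and}\quad t_\eta\le t\qquad\text{for all }\eta\in\Delta_{s'}.$$
In case (A) we also require $\max_{\eta\in\Delta_{s'}}\|W_\eta\|^2\le\nu$, which is automatic if $\nu=t$. In case (B) we also require $\nu_1\le\nu$, which is automatic if $\nu=m$. Define
$$r(k)=\sigma_0\sqrt{\frac{D(k)}{n\kappa}},\qquad D(k)=\begin{cases}t+\nu\,(\tau+\ell(k))&\text{in case (A)},\\ t+\nu\,(\tau s'+\ell(k))&\text{in case (B)},\\ t\,(\tau+\log(eq/t))&\text{in case (C)}.\end{cases}$$
Finally, let $k_\star$ be the largest $k\in\{0,\dots,s_\star\}$ for which the $k$ smallest values of $\theta_{\star j}^2$, $j\in\delta_\star$, sum to at most $36a\,r(k)^2$. The procedure does not use $s_\star$, $k_\star$, $\kappa$, $t$ or $\nu$.

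**Theorem 4.** *Assume H1–H2, and use the thresholds (A), (B) or (C). Let $\mathsf B$ be the set of pairs $(\delta,\theta)$ such that*
$$|\delta_\star\setminus\delta|\le k_\star,\qquad|\delta\setminus\delta_\star|\le a|\delta_\star\setminus\delta|,\qquad\|\theta-\theta_\delta\|\le2\sqrt{\gamma p},$$
*and*
$$\|\theta_\delta-\theta_\star\|\le9\sqrt a\,r(k_\star)+\sqrt{\frac{3\lambda(s'+\tau)}{n\kappa}}+\frac{\lambda\rho^2\|\theta_\star\|}{n\kappa}.\tag{6}$$
*Then*
$$1-\mathbb E\,\Pi(\mathsf B\mid z)\le\mathbb P(\mathcal E^c)+3e^{-\tau}+21p^{-u}+e^{-p/2}.$$

*Proof.* See Section 4.2.

If $\lambda\le\sigma_0^2$ and $\rho=0$, the radius in (6) is at most $11\sqrt a\,r(k_\star)$, by inequality (9) below. This holds however large $\theta_\star$ is. A proper slab gives the same order as long as the last term of (6) is $O(r(k_\star))$.

For a direct comparison with (2), let $\bar s\ge s'$ and use (C) with $\tau=\log p$. Then $\mathcal E_0\subseteq\mathcal E$ with $\kappa=\underline\kappa$ and $t=\bar t$, and
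$$r(k_\star)^2\le\frac{\sigma_0^2\,\bar t\log(epq)}{n\underline\kappa}\le\frac{\underline\kappa}{\bar\kappa_1^2}\cdot\frac{r_0^2}{\bar s+s_\star}.$$
On $\mathcal E_0$ we have $\underline\kappa\le\bar\kappa_1^2$, as one sees from a model of size one. So for every instrument map and design, the order of the squared rate improves by at least the factor $\bar s+s_\star$. In addition, $\bar t$ can be replaced by the number of instruments in models of size $s'$.

The eigenvalue condition has to reach beyond order $s_\star$. Otherwise $X$ could have two equal columns when $s_\star=1$, and $\theta_\star$ would not be identified.

For strong signals the quasi-posterior selects the true model.

**Corollary 5.** *In the setting of Theorem 4, suppose that $\min_{j\in\delta_\star}|\theta_{\star j}|>6\sqrt a\,r(1)$. Let $\Pi_\star(\cdot\mid z)$ set $\delta=\delta_\star$ and draw $\theta$ from the Gaussian law $\check\Pi(\cdot\mid\delta_\star,z)$. Then*
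$$\mathbb E\sup_A|\Pi(A\mid z)-\Pi_\star(A\mid z)|=\mathbb E\,\Pi(\delta\ne\delta_\star\mid z)\le\mathbb P(\mathcal E^c)+2e^{-\tau}+21p^{-u}.$$

*Proof.* See Section 4.2.

We turn to optimality. Consider a block map and integers $2\le s\le s_1\le p$. Let $\mathcal P$ be the class of laws that satisfy H1 with $s_\star\le s$, and under which
$$\mathbb P\big(\underline v(\eta)\ge\kappa\text{ and }\|W_\eta\|^2\le\nu\text{ for all }\eta\in\Delta_{s_1}\big)\ge0.9.\tag{7}$$
Let $\mathcal P(\beta)$ be the subclass in which $\min_{j\in\delta_\star}|\theta_{\star j}|\ge\beta$.

**Theorem 6.** *There are absolute constants $c,C>0$ with the following property. Suppose that $p\ge Cs$, $n\ge Cms_1\log q$, $2\le\nu\le2m$ and $\kappa>0$. Let $Q(\cdot\mid z)$ be any data-dependent distribution on pairs $(\delta,\theta)$.*

*(i) We have*
$$\sup_{\mathcal P}\ \mathbb E\,Q\Big(\|\theta-\theta_\star\|^2\ge c\,\sigma_0^2\,\frac{ms+\nu s\log(ep/s)}{n\kappa}\ \Big|\ z\Big)\ge\frac12.$$

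*(ii) If $m\ge2$ and $\beta^2=c\,\sigma_0^2(ms+\nu\log p)/(n\kappa)$, then*
$$\sup_{\mathcal P(\beta)}\mathbb E\,Q(\delta\ne\delta_\star\mid z)\ge\frac12.$$
*For $m=1$, the same holds with $\beta^2=c\,\sigma_0^2\,\nu\log(p)/(n\kappa)$.*

*Proof.* See Section 4.3.

Take $s_1=\min\{(1+a)s,p\}$ and $t=ms'$. Use (A) with $\tau\le\log p$, or (B) with $\tau$ fixed. Then
$$r(s_\star)^2\lesssim\sigma_0^2\,\frac{ms+\nu s\log(ep/s)}{n\kappa},\qquad r(1)^2\lesssim\sigma_0^2\,\frac{ms+\nu\log p}{n\kappa}.$$
Hence Theorem 4 gives the minimax rate, including its dependence on the number, strength and correlation of the instruments. For $m\ge2$, Corollary 5 gives the optimal order of the signal strength. Case (C) with $\tau$ fixed is minimax when $\nu\asymp m$.

**Remark 7.**

- *Weak instruments.* Belloni, Hansen and Newey (2022) obtain an error of order $\mu^{-2}\sqrt{s_\star\log(q)/n}$ when the sparse singular values of the cross-moment matrix, of order $64s_\star/\mu^2$, lie in $[\mu,1]$. In case (C) we may choose $T_\eta$ to maximize $\underline v(\eta)$ over sets of $t$ instruments, so no map need be known. With $\kappa=\mu^2$ our rate is $\mu^{-1}\sqrt{t\log(eq/t)/n}$. It is no larger in order than theirs for $t\asymp s_\star/\mu^2$, and it gains a factor $\mu$ when $t\asymp s_\star$ instruments suffice. Their estimator has other advantages: it is a convex program, allows heavier tails, and needs no bound on $\sigma_0$.
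- *The term $ms$.* Its lower bound uses a design in which confounding produces the observed restricted eigenvalue in one direction. It is the price of assuming nothing about the first stage, and we do not claim that it is necessary under a first-stage model. For $m=1$, we do not know whether this term is needed for selection.

## 3. Markov Chain Monte Carlo computation

To sample from (5), one can run a chain on $\delta$ alone and then draw $\theta$ from its Gaussian conditional law. The single-flip and swap proposals of Yang, Wainwright and Jordan (2016), also used by SAD, are symmetric. A move from $\delta$ to $\delta'$ is therefore accepted with probability
$$\min\Big\{1,\ \frac{\omega_{\delta'}}{\omega_\delta}\,\alpha^{J_{\delta'}-J_\delta}\Big\}.$$

For a block map with thresholds (B) or (C), the maximum in (4) needs no enumeration. Given $\delta$, the threshold depends on $\eta$ only through $|\eta|$, and $\|W_\eta'(y-X\theta)\|^2$ is a sum over blocks. The best $\eta$ of each size thus adds to $\delta$ the unselected blocks with the largest terms. One sort evaluates the objective in $O(nq+p\log p)$ operations.

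The objective is convex in $\theta$, so $J_\delta$ is the value of a convex program in $|\delta|$ variables. We make no claim about the mixing time of the chain.

## 4. Proofs

### 4.1. Proofs of Propositions 1 and 2

Let $Z_\delta$ be the integral of $L_{\delta,\theta}(z)$ against the prior of $\theta$ given $\delta$. Then $\check\Pi(\delta\mid z)\propto\omega_\delta Z_\delta$.

*Proof of Proposition 1.* We have $Z_\delta\le1$ for all $\delta$, and $Z_\emptyset=1$. Hence
$$\check\Pi(\emptyset\mid z)\ge\omega_\emptyset\ge(1-\alpha)^p\ge1-p^{-u}.\qquad\square$$

*Proof of Proposition 2.* Put $b^2=2\sigma_0^2\bar t\log(pq)$, so that $\|W_\delta'\epsilon\|\le b$ for all $\delta\in\Delta_{\bar s}$. Write $v=\theta_\delta-\theta_\star$.

We bound the normalizing constant as SAD do. Expand the exponent in $Z_{\delta_\star}$ around $\theta_\star$. Averaging over $v$ and $-v$ shows that dropping the linear term can only decrease the integral. Since $\omega_{\delta_\star}\ge\alpha^{s_\star}/4$, we get
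$$\omega_{\delta_\star}Z_{\delta_\star}\ge\frac14\exp\Big(-K-\frac{b^2}{2\lambda}-\frac{\rho^2\|\theta_\star\|^2}2\Big).$$

For any $\delta\in\Delta_{\bar s}$, condition (3) gives $\|W_\delta'(\epsilon-Xv)\|^2\ge n\underline\kappa\|v\|^2/2-b^2$. If $\|v\|>R$, then $\rho^2\|\theta_\star\|\|v\|\le n\underline\kappa\|v\|^2/(8\lambda)$. Therefore
$$L_{\delta,\theta}(z)\,e^{-\rho^2\|\theta_\delta\|^2/2}\le\exp\Big(\frac{b^2}{2\lambda}-\frac{n\underline\kappa R^2}{8\lambda}-\frac{\rho^2\|\theta_\star\|^2}2\Big)\,e^{-\rho^2\|v\|^2/2}.$$
The integral of $(\rho^2/2\pi)^{|\delta|/2}e^{-\rho^2\|v\|^2/2}$ over $\theta_\delta\in\mathbb R^p_\delta$ is at most one. Sum against $\omega_\delta$ and divide by the lower bound above. The posterior mass of $\{\|v\|>R\}$ is then at most
$$4\exp\Big(K+\frac{b^2}\lambda-\frac{n\underline\kappa R^2}{8\lambda}\Big)\le4e^{-\tau}.\qquad\square$$

### 4.2. Proof of Theorem 4

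We first show that the true parameter passes all the checks in (4). The argument combines the Gaussian linearization of Hsu, Kakade and Zhang (2012) with an application of Jensen's inequality as in Bellec, Lecué and Tsybakov (2018).

**Lemma 8.** *Assume H1. In each of the cases (A), (B) and (C), the event*
$$\mathcal N=\big\{\|W_\eta'\epsilon\|\le\sigma_0h_{\delta_\star}(\eta)\text{ for all }\eta\supseteq\delta_\star\big\}$$
*has probability at least $1-2e^{-\tau}$.*

*Proof.* We condition on $w$ throughout. Let $A$ consist of $d$ fixed columns of $W$, and let $b>0$ satisfy $b\ge\|A\|^2$. Let $\zeta\sim N(0,I_d)$ be independent of the data. By H1,
$$\mathbb E\exp\frac{\|A'\epsilon\|^2}{4b\sigma_0^2}=\mathbb E\exp\frac{\langle A\zeta,\epsilon\rangle}{\sigma_0\sqrt{2b}}\le\mathbb E\exp\frac{\|A\zeta\|^2}{4b}=\det\Big(I-\frac{A'A}{2b}\Big)^{-1/2}\le e^{d/(2b)}.$$
The last step uses $\operatorname{tr}(A'A)\le d$ and $-\log(1-x)\le2x$ on $[0,1/2]$. Thus
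$$\mathbb E\exp\Big(\frac{\|A'\epsilon\|^2/\sigma_0^2-2d}{4b}\Big)\le1.\tag{8}$$

*Case (A).* Let $\eta\supseteq\delta_\star$ with $|\eta\setminus\delta_\star|=k$. If $W_\eta=0$ there is nothing to prove. Otherwise, (8) and Markov's inequality show that the bound for $\eta$ fails with probability at most $e^{-\tau-2\ell(k)}$. The union bound gives a total of at most $e^{-\tau}\sum_{k\ge0}e^{-\ell(k)}\le2e^{-\tau}$.

For the other two cases we use the following observation. Suppose that $\mathbb Ee^{V_j}\le1$ for $j\le N$. Then $\sum_je^{V_j}\le Ne^\tau$ with probability at least $1-e^{-\tau}$. On that event, Jensen's inequality gives
$$\sum_{j\in S}V_j\le|S|\big(\tau+\log(N/|S|)\big)\quad\text{for all nonempty }S\subseteq[N].$$

*Case (B).* Take $V_j=(\|W_{\{j\}}'\epsilon\|^2/\sigma_0^2-2m)/(4\nu_1)$. Apply the observation to the indices in $\delta_\star$, with $S=\delta_\star$. Apply it again to all $p$ indices, with $S=\eta\setminus\delta_\star$. Adding the two inequalities gives the claim.

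*Case (C).* Take $V_j=(\langle W_j,\epsilon\rangle^2/\sigma_0^2-2)/4$ for $j\le q$, and $S=T_\eta$. The bound holds for all $S$ at once, so $T_\eta$ may depend on the data. $\square$

*Proof of Theorem 4.* Fix a realization in $\mathcal E\cap\mathcal N$. For a model $\eta$ of size $s'$, the matrix $G_\eta$ has full column rank, so $t\ge s'$. In all three cases it follows that
$$D(k)\ge D(0)\ge s'+\tau.\tag{9}$$
The definitions also give
$$h_\delta(\eta)^2\le8D(|\eta\setminus\delta|)\quad\text{for }\delta\subseteq\eta\in\Delta_{s'}.\tag{10}$$
In case (C), this uses that $x\mapsto x\log(eq/x)$ is increasing on $(0,q]$. Moreover,
$$D(l)\le aD(k)\quad\text{whenever }l\le ak\text{ and }k,l\le p.\tag{11}$$
Indeed, $\ell(l)\le\ell(k)$ if $l\le k$, and $\ell(l)\le ak\log(ep/k)$ if $k<l\le ak$.

**Step 1: the model weights.** For a model $\delta$, write $k=|\delta_\star\setminus\delta|$ and $l=|\delta\setminus\delta_\star|$. Call $\delta$ *good* if $l+J_\delta<ak+1$. We bound the mass of the other models by a counting argument of the kind used by Castillo, Schmidt-Hieber and van der Vaart (2015).

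On $\mathcal N$ we have $J_{\delta_\star}=0$. Since $\alpha\le1/2$,
$$\Pi(\delta\mid z)\le\frac{\omega_\delta}{\omega_{\delta_\star}}\alpha^{J_\delta}\le2^l\alpha^{l-k+J_\delta}=2^l\,p^{-(k+l)}\,p^{(2+u)k-ul-(1+u)J_\delta}.$$
As $2+u\le ua$, the last exponent is at most $u(ak-l-J_\delta)$. This is at most $-u$ if $\delta$ is not good. At most $p^{k+l}/(k!\,l!)$ models have given values of $k$ and $l$. Hence
$$\Pi(\delta\text{ is not good}\mid z)\le p^{-u}\sum_{k,l\ge0}\frac{2^l}{k!\,l!}=e^3p^{-u}\le21p^{-u}.\tag{12}$$

**Step 2: a good model contains a point near $\theta_\star$.** Let $\delta$ be good, and put $\eta=\delta\cup\delta_\star$. Since $l$ and $ak$ are integers, $l\le ak$. So both $\delta$ and $\eta$ belong to $\Delta_{s'}$. By (9), $J_\delta\le a(k+1)\le aD(k)$.

The objective in (4) is continuous, and it is coercive on $\mathbb R^p_\delta$ because $\underline v(\delta)\ge\kappa$. Let $\tilde\theta$ be a minimizer, with $\tilde\theta=0$ if $\delta$ is empty. The vector $\tilde\theta-\theta_\star$ belongs to $\mathbb R^p_\eta$, so
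$$\begin{aligned}\sqrt{n\kappa}\,\|\tilde\theta-\theta_\star\|&\le\|W_\eta'X(\tilde\theta-\theta_\star)\|\\&\le\|W_\eta'(y-X\tilde\theta)\|+\|W_\eta'\epsilon\|\\&\le\sigma_0\big(h_\delta(\eta)+\sqrt{J_\delta}+h_{\delta_\star}(\eta)\big).\end{aligned}$$
Here $|\eta\setminus\delta|=k$ and $|\eta\setminus\delta_\star|=l$. By (10), (11) and $a\ge2$,
$$\|\tilde\theta-\theta_\star\|\le(\sqrt8+\sqrt a+\sqrt{8a})\,r(k)\le6\sqrt a\,r(k).\tag{13}$$
In particular $\sum_{j\in\delta_\star\setminus\delta}\theta_{\star j}^2\le36a\,r(k)^2$. By the definition of $k_\star$, this forces $k\le k_\star$.

**Step 3: the conditional mean.** If $\delta$ is empty, (13) already gives (6). Otherwise put $g=W_\delta'(y-X\tilde\theta)$. The check of $\delta$ against its own instruments in (4) gives
$$\|g\|\le\sigma_0\big(h_\delta(\delta)+\sqrt{J_\delta}\big)\le3\sigma_0\sqrt{aD(k)}.$$
Let $S=\lambda\rho^2H_\delta^{-1}$. The singular values of $G_\delta$ are at least $\sqrt{n\kappa}$. Therefore
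$$\|H_\delta^{-1}G_\delta'\|\le\frac1{\sqrt{n\kappa}},\qquad\|I-S\|\le1,\qquad\|S\|\le\frac{\lambda\rho^2}{n\kappa}.$$
By (1), $\hat\theta_\delta=H_\delta^{-1}G_\delta'g+(I-S)\tilde\theta$. With $\vartheta=(\theta_\star)_\delta$, this reads
$$\hat\theta_\delta-\theta_\star=H_\delta^{-1}G_\delta'g+\big[(I-S)(\tilde\theta-\vartheta)-(\theta_\star-\vartheta)\big]-S\vartheta.$$
The two vectors in the bracket have disjoint supports, so the bracket has norm at most $\|\tilde\theta-\theta_\star\|$. Using (13) and $k\le k_\star$, we obtain
$$\|\hat\theta_\delta-\theta_\star\|\le9\sqrt a\,r(k_\star)+\frac{\lambda\rho^2\|\theta_\star\|}{n\kappa}.$$

**Step 4: the conditional spread.** A standard Gaussian vector in $\mathbb R^d$ has norm greater than $\sqrt d+x$ with probability at most $e^{-x^2/2}$. The covariance in (1) has norm at most $\lambda/(n\kappa)$. So, with conditional probability at least $1-e^{-\tau}$,
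$$\|\theta_\delta-\hat\theta_\delta\|\le\sqrt{\frac\lambda{n\kappa}}\big(\sqrt{s'}+\sqrt{2\tau}\big)\le\sqrt{\frac{3\lambda(s'+\tau)}{n\kappa}}.$$
Likewise, $\|\theta-\theta_\delta\|\le2\sqrt{\gamma p}$ with conditional probability at least $1-e^{-p/2}$.

Together with (12), this shows that $\Pi(\mathsf B^c\mid z)\le21p^{-u}+e^{-\tau}+e^{-p/2}$ on $\mathcal E\cap\mathcal N$. Lemma 8 completes the proof. $\square$

*Proof of Corollary 5.* For $k\ge1$ we have $\ell(k)\le k\ell(1)$, and so $r(k)^2\le k\,r(1)^2$. The hypothesis therefore gives $k_\star=0$. By Step 2, the only good model on $\mathcal E\cap\mathcal N$ is $\delta_\star$. The inequality now follows from (12) and Lemma 8. The equality holds because $\Pi_\star$ is $\Pi$ conditioned on $\delta=\delta_\star$. $\square$

### 4.3. Proof of Theorem 6

We use three standard facts.

- **Restricted isometry** (Foucart and Rauhut, 2013, Theorem 9.2). There is an absolute constant $C_0$ with the following property. Let $U$ have $N\ge C_0k\log(eq)$ rows, at most $q$ columns, and independent Rademacher entries. With probability at least $0.99$, every submatrix $V$ of at most $k$ columns has all eigenvalues of $V'V/N$ in $[1/2,3/2]$.
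- **Packing** (Massart, 2007, Lemma 4.10). If $p\ge4s$, there are $N$ vectors in $\{0,1\}^p$ with $s$ ones each, at pairwise Hamming distance greater than $s/2$, such that $\log N\ge0.233\,s\log(p/s)$.
- **Fano's inequality.** Suppose that $N\ge16$ laws have pairwise Kullback–Leibler divergences at most $\frac14\log N$. Then every randomized rule for identifying the law has average error probability at least $1/2$.

A draw from $Q(\cdot\mid z)$ is a randomized estimator. Each bound in the theorem is a sum of two terms. It suffices to prove it for each term separately and then halve $c$. For $m=1$, the term $ms$ in (i) is dominated by the other term. Write $e_j$ for the $j$-th unit vector.

#### 4.3.1. The terms involving $\nu$

Let $d=\lfloor\nu/2\rfloor$, so that $\nu/4\le d\le m$. In block $j$, let the first $d$ instruments all equal one Rademacher variable $\chi_j$. Let the remaining instruments be further Rademacher variables. All these variables are independent. The $j$-th regressor is $2\sqrt{\kappa/d}\,\chi_j$, and the error is an independent $N(0,\sigma_0^2)$ variable.

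Apply restricted isometry of order $ms_1$ to the distinct instrument columns. For $\eta\in\Delta_{s_1}$ this gives $\|W_\eta\|^2\le3d/2\le\nu$. Let $V$ contain the observations of $\chi_j$, $j\in\eta$. For $v\in\mathbb R^p_\eta$,
$$\|W_\eta'Xv\|^2\ge d\cdot\frac{4\kappa}d\cdot\frac{\|V'Vv\|^2}n\ge n\kappa\|v\|^2.$$
So (7) holds. The divergence between the laws with parameters $\theta$ and $\theta'$ is $2n\kappa\|\theta-\theta'\|^2/(d\sigma_0^2)$.

For (i), multiply the packing vectors by $\mu$, where $\mu^2=d\sigma_0^2\log(N)/(16n\kappa s)$. The divergences are at most $\frac14\log N$, and $N\ge16$ if $C$ is large. The squared distances between the parameters exceed
$$\frac{d\sigma_0^2\log N}{32n\kappa},$$
which is at least an absolute multiple of $\sigma_0^2\nu\ell(s)/(n\kappa)$. Fano's inequality, applied to the parameter nearest to the draw from $Q$, gives the required term.

For (ii), use the $p$ parameters $\mu e_j$, with $\mu^2=d\sigma_0^2\log(p)/(16n\kappa)$. Their supports are distinct and their divergences equal $\frac14\log p$. Fano's inequality again applies.

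#### 4.3.2. The term $ms$

Let $m\ge2$. We construct two members of $\mathcal P$ with different supports and the same law of $z$.

**The design.** Index the instruments by $(j,l)\in[p]\times[m]$. With probability $1/2$, a subject is assigned to a uniformly chosen *cell* $(j,l)$ with $j\le s$. Otherwise it is assigned to an *outside group*.

For $j\le s$, instrument $(j,l)$ is the indicator of cell $(j,l)$. The instruments with $j>s$ are independent Rademacher variables in the outside group, and are zero in the cells.

Let $b\in\mathbb R^s$ be the unit vector with $b_1=1/\sqrt2$ and $b_j=1/\sqrt{2(s-1)}$ for $j\ge2$. Put
$$\Gamma=I_s-bb',\qquad c_0=10^{-6},\qquad A^2=\frac{8n\kappa}{c_0(m-1)(s-1)}.$$
Let $\xi_i,\zeta_i$ be independent standard Gaussian variables, independent of the assignments and instruments. The first $s$ regressors of subject $i$ are
$$\begin{cases}8\sqrt{ms\kappa}\ \Gamma e_j&\text{in cell }(j,1),\\ A\,\xi_i\,b&\text{in a cell }(j,l)\text{ with }l\ge2,\\ 0&\text{in the outside group}.\end{cases}$$
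For $j>s$, regressor $j$ equals $4\sqrt\kappa$ times instrument $(j,1)$.

**Verification of (7).** Let $n_{jl}$ be the size of cell $(j,l)$, and let $n_0$ be the size of the outside group. By Chernoff's bound, with probability at least $0.99$ for large $C$,
$$n_0\ge n/4\qquad\text{and}\qquad n_{jl}\ge n/(4ms)\ \text{ for all cells}.$$
Condition on such an assignment.

The matrices $W'W$ and $W'X$ are block diagonal with respect to the split between $j\le s$ and $j>s$. We may therefore treat the two parts separately.

For $\eta\subseteq\{s+1,\dots,p\}$ of size at most $s_1$, we use restricted isometry in the outside group. With probability at least $0.99$, all such $\eta$ satisfy $\|W_\eta\|^2\le3/2$ and
$$\|W_\eta'Xv\|^2\ge4\kappa n_0\|v\|^2\ge n\kappa\|v\|^2\quad\text{for }v\in\mathbb R^p_\eta.$$

For $\eta\subseteq[s]$, the columns of $W_\eta$ are orthonormal. Let
$$U_j=\sum_{l=2}^m\Big(n_{jl}^{-1/2}\sum_{i\text{ in cell }(j,l)}\xi_i\Big)^2\sim\chi^2_{m-1}.$$
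For $v\in\mathbb R^p_\eta$, direct computation gives
$$\|W_\eta'Xv\|^2\ge16n\kappa\,\|v-b_\eta\langle b,v\rangle\|^2+A^2\langle b,v\rangle^2\sum_{j\in\eta}U_j.\tag{14}$$
The chi-square lower tail bound yields
$$\mathbb P\big(U_j\le c_0(m-1)\big)\le(ec_0)^{(m-1)/2}\le\sqrt{ec_0}.$$
By Markov's inequality, with probability at least $1-4\sqrt{ec_0}\ge0.99$, at most $(s-1)/4$ indices $j\in\{2,\dots,s\}$ have $U_j\le c_0(m-1)$. On this event we distinguish two cases.

- Suppose that $\eta$ contains at most half of $\{2,\dots,s\}$. Then $\|b_\eta\|^2\le3/4$, so $\|v-b_\eta\langle b,v\rangle\|\ge\|v\|/4$. The first term of (14) is at least $n\kappa\|v\|^2$.
- Otherwise $\sum_{j\in\eta}U_j\ge c_0(m-1)(s-1)/4$. The right side of (14) is then at least
$$2n\kappa\big(\|v-b_\eta\langle b,v\rangle\|^2+\langle b,v\rangle^2\big)\ge n\kappa\|v\|^2.$$

The event in (7) thus has probability at least $0.97$.

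**Two parameters with the same data.** Let $I_i$ indicate that subject $i$ lies in a cell with $l\ge2$. This is a function of $w_i$. Extend $b$ by zeros to $\mathbb R^p$. Since $\Gamma b=0$, we have $\langle x_i,b\rangle=A\xi_iI_i$. Set $\mu=\sigma_0/A$ and
$$\theta^+=\mu\sum_{j=2}^se_j,\qquad\theta^-=\theta^++\mu b,\qquad\epsilon_i^\pm=\pm\frac{\sigma_0}2\xi_iI_i+\sigma_0\sqrt{1-I_i/4}\ \zeta_i.$$
Given $w$, each of $\epsilon^+$ and $\epsilon^-$ has law $N(0,\sigma_0^2I_n)$. So H1 holds for both pairs $(\theta^\pm,\epsilon^\pm)$. Moreover,
$$\langle x_i,\theta^+\rangle+\epsilon_i^+=\langle x_i,\theta^-\rangle+\epsilon_i^-,$$
so the two pairs generate the same data.

The supports of $\theta^+$ and $\theta^-$ are $\{2,\dots,s\}$ and $[s]$. All their nonzero coordinates are at least $\mu/\sqrt2$, and
$$\|\theta^+-\theta^-\|^2=\mu^2\ge\frac{c_0\,\sigma_0^2\,ms}{32\,n\kappa}.$$
A draw from $Q$ has the same law under both parameters. It cannot be at distance less than $\mu/2$ from both, and its model cannot equal both supports. In each of (i) and (ii), one of the two error probabilities is therefore at least $1/2$. $\square$

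## References

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* **20** 46–63.

Andrews, D. W. K. and Lu, B. (2001). Consistent model and moment selection procedures for GMM estimation with application to dynamic panel data models. *J. Econometrics* **101** 123–164.

Atchadé, Y. and Bhattacharyya, A. (2019). An approach to large-scale quasi-Bayesian inference with spike-and-slab priors. arXiv:1803.10282.

Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *Ann. Statist.* **31** 225–251.

Bellec, P. C., Lecué, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* **46** 3603–3642.

Belloni, A., Hansen, C. and Newey, W. (2022). High-dimensional linear models with many endogenous variables. *J. Econometrics* **228** 4–26. arXiv:1712.08102.

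Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* **43** 1986–2018.

Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. *J. Econometrics* **115** 293–346.

Fan, J. and Liao, Y. (2014). Endogeneity in high dimensions. *Ann. Statist.* **42** 872–917.

Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Gautier, E. and Tsybakov, A. B. (2012). High-dimensional instrumental variables regression and confidence sets. 2012 version, arXiv:1812.11330.

Gold, D., Lederer, J. and Tao, J. (2020). Inference for high-dimensional instrumental variables regression. *J. Econometrics* **217** 79–111.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* **50** 1029–1054.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* **17**, no. 52.

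Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52** 3396–3410.

Li, C. and Jiang, W. (2016). On oracle property and asymptotic validity of Bayesian generalized method of moments. *J. Multivariate Anal.* **145** 132–147.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896, Springer.

Pfister, N. and Peters, J. (2022). Identifiability of sparse causal effects using instrumental variables. arXiv:2203.09380.

Rigollet, P. and Tsybakov, A. (2011). Exponential screening and optimal rates of sparse estimation. *Ann. Statist.* **39** 731–771.

Sabnis, G., Atchadé, Y. and Dovonon, P. (2019). Bayesian variable selection in linear regression models with instrumental variables. arXiv:1901.03182.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* **55** 5728–5741.

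Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* **44** 2497–2532.

Zhu, Y. (2013). Sparse linear models and two-stage estimation in high-dimensional settings with possibly many endogenous regressors. arXiv:1309.4193.
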